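\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{\emph{\Large Geodesic Convexity of Penalties on the Matrix-Log Transformation without Orthogonal Invariance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalties on a covariance matrix $\Sigma$ of order $q$ are often chosen to be convex in $\log \Sigma$, whereas the normal negative log-likelihood is geodesically convex. \cite{Tyler-Yi:2019} showed that the two notions agree for functions of the eigenvalues of $\Sigma$. In this paper, we replace orthogonal invariance by a sharp quantitative condition. Suppose a penalty and some invariant function are both convex in $\log \Sigma$ with modulus $\mu$, and the eigenvalues of the difference of their gradients have range at most $\omega$. We show that the penalty is geodesically convex whenever $\omega \le c_*\mu$, where $c_* = \min_{x>0} x\sinh x/(\sinh x - x) \approx 4.249$. More generally, we find the best possible modulus of geodesic convexity for every $\mu$ and $\omega$. The result needs no smoothness, does not depend on $q$, and holds with the same sharp constants on every symmetric space of noncompact type. As a consequence, $\|\log\Sigma - \log T\|_F^2$ is geodesically convex if and only if the condition number of the target $T$ is at most $e^{c_*} \approx 70.02$. Finally, we determine all geodesically convex norms of $\log\Sigma$, all geodesically convex quadratics in $\log \Sigma$ for $q \ge 3$, and all sample covariance matrices for which the negative log-likelihood is convex in $\log\Sigma$.
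\end{abstract}

\noindent
\textbf{Keywords:} geodesic convexity; log-Euclidean distance; penalized covariance matrices; shrinkage target; symmetric spaces.

\section{Introduction and Motivation} \label{Sec:Intro}
Let $S_n$ be the sample covariance matrix of $n$ observations in $\R^q$, $q \ge 2$. Unless $n$ is large compared with $q$, it is often better to replace $S_n$ by a minimizer over $\Sigma > 0$ of
\begin{equation} \label{eq:pen}
L(\Sigma) = l(\Sigma;S_n) + \eta\,\Pi(\Sigma), \qquad l(\Sigma;S_n) = \tr(\Sigma^{-1}S_n) + \log\det\Sigma,
\end{equation}
where $\Pi$ is a penalty and $\eta \ge 0$. \cite{Deng-Tsui:2013} and \cite{Yu:2017} use penalties which are convex in $A = \log\Sigma$. The loss $l$ need not be convex in $A$, but it is geodesically convex, or g-convex, as are the losses defining many robust estimators of scatter \citep{Wiesel:2012,Duembgen-Tyler:2016}. One therefore wants to know when a penalty which is convex in $\log \Sigma$ is also g-convex.

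\cite{Tyler-Yi:2019} settle this for orthogonally invariant functions. These have the form $F(\Sigma) = f(\log\lambda_1,\ldots,\log\lambda_q)$, with $f$ symmetric and $\lambda_1 \ge \cdots \ge \lambda_q$ the eigenvalues of $\Sigma$. Their Theorem 3.1 states that (strict) g-convexity of $F$, (strict) convexity of $F$ in $\log\Sigma$, and (strict) convexity of $f$ are equivalent. The proof rests on the theorem of \cite{Davis:1957} and on a log-majorization taken from \cite{Sra-Hosseini:2015}. Such tools have counterparts on symmetric spaces going back to \cite{Kostant:1973}; for the analogue of Davis's theorem see \cite{Lewis:1996} and, recently, \citet[section 3.2]{Dogan:2026}. All of them require exact invariance.

An invariant penalty, though, cannot carry any information about the eigenvectors of $\Sigma$. This rules out shrinking towards a non-spherical target $T$ by means of the log-Euclidean distance $\|\log\Sigma - \log T\|_F$ of \cite{Arsigny:2007}. It also rules out lasso terms on the entries of $\log\Sigma$, and most of the normal priors for $\log\Sigma$ of \cite{Leonard-Hsu:1992}. For functions which are not invariant, \cite{Tyler-Yi:2019} give two numerical examples showing that neither kind of convexity implies the other.

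Our main objective is to show that the passage from convexity in $\log\Sigma$ to g-convexity survives a substantial loss of invariance, and to find exactly how much. If $\mu$ is the modulus of convexity in $\log \Sigma$ and $\omega$ measures the departure from invariance, then the modulus of g-convexity is at least
\begin{equation} \label{eq:m}
m(\mu,\omega) = \inf_{r > 0}\left\{\mu\, h(r) - \frac{\omega}{2}\,h'(r)\right\}, \qquad h(r) = r\coth r,
\end{equation}
and this value is attained in every dimension; see Theorem \ref{Thm:main}. The implication due to Tyler and Yi is the case $\mu = \omega = 0$.

The closest work on non-invariant functions that we know of comes from Riemannian optimization, where $\log\Sigma$ is a system of normal coordinates. \cite{Kristaly:2016} and \cite{Wang:2016} show that linear functions of normal coordinates need not be g-convex on a curved space. \cite{Lezcano:2020} bounds the Hessian of the exponential map on manifolds of bounded geometry. This allows the two kinds of second derivatives to be compared on a ball, with constants which grow exponentially in the radius when the curvature is negative. Theorem \ref{Thm:main}, in contrast, is global. The main ingredient is a representation of the second derivative of $\log\Sigma$ along a geodesic as an integral of commutators, which takes the place of majorization.

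The paper is arranged as follows. Section \ref{Sec:G} fixes the terminology, and section \ref{Sec:Log} gives the main theorem, along with results showing the limits of any such theorem. Section \ref{Sec:target} treats quadratic penalties and shrinkage towards a target. Section \ref{Sec:Opt} concerns the minimization of \eqref{eq:pen}, and answers a question of \cite{Tyler-Yi:2019} on the convexity of $l$ in $\log\Sigma$. Some specific targets are examined in section \ref{Sec:Ex}. The proofs are collected in an appendix.

\section{Geodesically Convex Models and Functions} \label{Sec:G}
For square matrices of order $q$, write $\ip{M}{N} = \tr(MN^\tran)$, $\|M\| = \|M\|_F$ and $[M,N] = MN - NM$. Let $\Sym$ be the space of symmetric matrices. Our results apply to any covariance model of the form $\mM = \{e^A : A \in \mV\}$, where $\mV \ne \{0\}$ is a linear subspace of $\Sym$ such that
\begin{equation} \label{eq:triple}
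[[A,B],C] \in \mV \quad \mbox{for all } A, B, C \in \mV.
\end{equation}
The main case is the unrestricted model $\mV = \Sym$, and the reader may keep this case in mind throughout. Other examples are the block diagonal matrices, the matrices with determinant one, and the Kronecker products $\Sigma_1 \otimes \Sigma_2$. Up to scaling of the metric on its irreducible factors, every symmetric space of noncompact type has this form \citep[section 2.6]{Eberlein:1996}.

By a theorem of \cite{Mostow:1955}, condition \eqref{eq:triple} implies $e^Ae^Be^A \in \mM$ for all $A,B \in \mV$. Hence the geodesic through two points of $\mM$ stays in $\mM$, and can be written as
\begin{equation} \label{eq:geo}
\Sigma_t = e^{A/2}e^{tX}e^{A/2}, \qquad A, X \in \mV, \quad t \in \R.
\end{equation}
The geodesic distance is $d(\Sigma_0,\Sigma_1) = \|X\|$. If the geodesic is restarted at time $t$, it again has the form \eqref{eq:geo}, with $A$ and $X$ replaced by
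\[ A_t = \log\Sigma_t \quad \mbox{and} \quad X_t = \Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2}. \]
Both belong to $\mV$, and $\|X_t\| = \|X\|$.

To a function $F:\mM \to \R$ we always attach the function $G(A) = F(e^A)$ on $\mV$. We say that $F$ is \emph{$\mu$-convex in log} if $G(A) - \mu\|A\|^2/2$ is convex. We say that $F$ is \emph{$m$-g-convex} if $F(\Sigma_t) - m\|X\|^2t^2/2$ is convex in $t$ for every geodesic \eqref{eq:geo}. The values $\mu = 0$ and $m = 0$ give convexity in log and g-convexity, and the latter is strict if $F(\Sigma_t)$ is strictly convex whenever $X \ne 0$. A g-convex function on $\mM$ is continuous \citep[chapter 3]{Udriste:1994}.

Let $\mH$ be the closure of the group generated by the orthogonal matrices $e^{[A,B]}$, $A,B \in \mV$. By \eqref{eq:triple}, $H\mV H^\tran = \mV$ for $H \in \mH$. We call $F$, or $G$, \emph{invariant} if $G(HAH^\tran) = G(A)$ for all $H \in \mH$ and $A \in \mV$. When $\mV = \Sym$, the group $\mH$ consists of all rotations, and invariance is the same as orthogonal invariance.

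\section{Convexity in Log without Invariance} \label{Sec:Log}
We begin by describing how a geodesic bends in the log coordinates. For $A \in \mV$, let $D$ be the self-adjoint operator $M \mapsto [A,M]/2$ on square matrices. If $A = \diag\{a_1,\ldots,a_q\}$, then a function $\varphi(D)$ of this operator multiplies the $(i,j)$ entry of $M$ by $\varphi(r_{ij})$, where $r_{ij} = (a_i - a_j)/2$. When $\varphi$ is even, $\varphi(D)$ is a polynomial in $D^2$ and so maps $\mV$ into itself. When $\varphi$ is odd, it maps symmetric matrices to skew-symmetric ones. The functions $h(r)$ and $r/\sinh r$ are given the value $1$ at $r = 0$.

\begin{lemma} \label{Lem:acc}
For $0 \le u \le 1$, let
\[ p_u(r) = \frac{u}{(1 - u^2\tanh^2 r)\cosh r}, \qquad Y_u = p_u(D)X \in \mV, \qquad K_u = \tanh(D)Y_u. \]
Along the geodesic \eqref{eq:geo}, the first two derivatives of $A_t$ at $t = 0$ are
\begin{equation} \label{eq:acc}
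\dot A = \frac{D}{\sinh D}X \quad \mbox{and} \quad \ddot A = \int_0^1 [K_u,Y_u]\,du.
\end{equation}
Furthermore,
\begin{equation} \label{eq:sq}
\ip{A}{\ddot A} = \ip{X}{Dh'(D)X} \quad \mbox{and} \quad \|\dot A\|^2 + \ip{A}{\ddot A} = \ip{X}{h(D)X} \ge \|X\|^2.
\end{equation}
\end{lemma}
The formula for $\dot A$ is classical \citep[chapter 6]{Bhatia:2007}, and so is the second identity in \eqref{eq:sq}, which gives the Hessian of $d^2(\Sigma,I)/2$. What we need in addition is the form of $\ddot A$. It suggests measuring a gradient $B \in \mV$ by the seminorm
\[ s(B) = \max\{\|[B,Y]\| : Y \in \mV,\ \|Y\| \le 1\}, \]
which we call its \emph{spread}. When $\mV = \Sym$, the spread is the largest eigenvalue of $B$ minus the smallest.

For $\mu,\omega \ge 0$, let $\mC(\mu,\omega)$ be the class of functions $F$ on $\mM$ which are $\mu$-convex in log, and for which there is an invariant function $F_0(e^A) = G_0(A)$, also $\mu$-convex in log, with
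\begin{equation} \label{eq:omega}
s\{\nabla G(A) - \nabla G_0(A)\} \le \omega \quad \mbox{for almost all } A \in \mV.
\end{equation}
The gradients are taken in $\mV$, and exist almost everywhere by convexity. One candidate for $F_0$ is always available, namely the average of $F$ over $\mH$. An invariant function which is $\mu$-convex in log belongs to $\mC(\mu,0)$. Finally, let
\begin{equation} \label{eq:c}
c_* = \min_{r>0}\frac{2h(r)}{h'(r)} = \min_{x>0}\frac{x\sinh x}{\sinh x - x}.
\end{equation}
Numerically, the minimum occurs at $x \approx 2.676$, and $c_* \approx 4.2488$. By \eqref{eq:m}, $m(\mu,\omega) \ge 0$ if and only if $\omega \le c_*\mu$, and in that case $m(\mu,\omega) \ge \mu - \omega/c_*$ since $h \ge 1$.

\begin{theorem} \label{Thm:main}
Let $\mu,\omega \ge 0$.
\begin{itemize}
\item[(i)] Every $F \in \mC(\mu,\omega)$ is $m(\mu,\omega)$-g-convex.
\item[(ii)] If $\omega \le c_*\mu$, then every $F \in \mC(\mu,\omega)$ is g-convex, and is strictly g-convex if it is strictly convex in log.
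\item[(iii)] For every $B \in \mV$ with $s(B) = \omega$, the function given by $G(A) = \mu\|A\|^2/2 - \ip{B}{A}$ belongs to $\mC(\mu,\omega)$, and is not $m$-g-convex for any $m > m(\mu,\omega)$. In particular, it is not g-convex if $\omega > c_*\mu$.
\end{itemize}
\end{theorem}

Unless all the matrices in $\mV$ commute, the spread takes every non-negative value. So neither $m(\mu,\omega)$ nor $c_*$ can be improved, for any $q \ge 2$ or for any non-commutative model.

It may help to see how the theorem of \cite{Tyler-Yi:2019} sits inside this one. For $\mV = \Sym$ and $\mu = \omega = 0$, part (ii) says that an orthogonally invariant function which is (strictly) convex in log is (strictly) g-convex. The rest of their equivalence is restriction to diagonal matrices, together with the Euclidean theorem of \cite{Davis:1957} and its strict version. We regard the case $\omega = 0$ as known, and the contribution here is the case $\omega > 0$.

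A simple way to apply the theorem is to start with an invariant penalty and add to it any convex function of $A$ whose gradients have bounded spread. For example, let $\mV = \Sym$ and consider
\[ \tfrac12\|A\|^2 + \gamma\|A - B\|_* \qquad \mbox{and} \qquad \tfrac12\|A\|^2 + \gamma\sum_{(i,j) \in \mathcal{E}}|A_{ij}|, \]
where $\|\cdot\|_*$ is the nuclear norm, $B \in \Sym$ is arbitrary, and $\mathcal{E}$ is a symmetric set of positions with at most $k$ in each row. The gradients of the added terms have operator norm at most $\gamma$ and $k\gamma$ respectively. Hence, for every $q$, the first penalty is strictly g-convex when $0 \le \gamma \le c_*/2$, and the second when $0 \le k\gamma \le c_*/2$.

The quadratic term in the lasso example cannot be dropped. For norms, the invariance assumed by Tyler and Yi turns out to be a consequence of g-convexity.

\begin{theorem} \label{Thm:norm}
Suppose $G(cA) = cG(A)$ for all $c > 0$ and $A \in \mV$. Then $F$ is g-convex if and only if it is both convex in log and invariant.
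\end{theorem}

Thus a norm or seminorm of $\log\Sigma$ is g-convex on $\Sigma > 0$ exactly when it is orthogonally invariant. This accounts for the numerical counterexample of \cite{Tyler-Yi:2019} for the matrix $L_1$ norm with $q = 3$, and extends it to every norm which is not invariant and every $q \ge 2$.

Theorem \ref{Thm:main} goes in one direction only, and this cannot be avoided. We show in the appendix that for $\mV = \Sym$ and any $\varepsilon > 0$, there is a smooth $(1-\varepsilon)$-g-convex function which satisfies \eqref{eq:omega} with $G_0(A) = \|A\|^2/2$ and $\omega = \varepsilon$, but which is not convex in log.

\section{Penalizing towards a target} \label{Sec:target}
Expanding the square and applying parts (ii) and (iii) of Theorem \ref{Thm:main} gives an exact criterion for each individual target.

\begin{corollary} \label{Cor:target}
For $T \in \mM$, the penalty $\Pi_T(\Sigma) = \|\log\Sigma - \log T\|^2$ is g-convex on $\mM$ if and only if $s(\log T) \le c_*$, and it is then strictly g-convex. For the unrestricted model, the condition is
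\[ \lambda_1(T)/\lambda_q(T) \le e^{c_*} \approx 70.02. \]
\end{corollary}

More generally, a normal prior for $\log\Sigma$ leads to a penalty which is a quadratic polynomial in $A$. To describe those which are g-convex, write $A^\circ = A - (\tr A/q)I$ for the logarithm of the shape matrix $\Sigma/(\det\Sigma)^{1/q}$.

\begin{theorem} \label{Thm:quad}
Let $\mV = \Sym$ with $q \ge 3$, and let $G$ be a polynomial of degree at most two. Then $F$ is g-convex if and only if
\begin{equation} \label{eq:quad}
G(A) = \frac{\mu}{2}\|A^\circ\|^2 + \nu(\tr A)^2 - \ip{B}{A} + G(0)
\end{equation}
for some $\mu \ge 0$, $\nu \ge 0$ and $B \in \Sym$ with $s(B) \le c_*\mu$. For $q = 2$, the same holds among the polynomials whose quadratic part is orthogonally invariant.
\end{theorem}

So for $q \ge 3$, g-convexity forces the covariance structure of the prior to be orthogonally invariant, while allowing its mean to be far from a multiple of $I$. \cite{Tyler-Yi:2019} recommend applying penalties to the shape matrix. By Theorem \ref{Thm:quad}, the shape penalty $\|A^\circ - (\log T)^\circ\|^2$ is g-convex for precisely the same targets as $\Pi_T$.

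\section{Minimizing the penalized loss function} \label{Sec:Opt}
Below the threshold, the modulus in Theorem \ref{Thm:main} is positive. This gives existence and uniqueness of the estimator with no condition on the data, and in particular for singular $S_n$.

\begin{corollary} \label{Cor:unique}
Let $l:\mM \to \R$ be any g-convex loss, let $\Pi \in \mC(\mu,\omega)$ with $\omega < c_*\mu$, and let $\eta > 0$. Then $L = l + \eta\Pi$ has exactly one local minimizer $\widehat\Sigma$ on $\mM$, and
\[ L(\Sigma) \ge L(\widehat\Sigma) + \tfrac12\,\eta\, m(\mu,\omega)\, d^2(\Sigma,\widehat\Sigma) \quad \mbox{for all } \Sigma \in \mM. \]
\end{corollary}

One might hope to bypass g-convexity when $S_n$ is well conditioned, by showing that \eqref{eq:pen} is itself convex in $A$. \citet[section 3]{Tyler-Yi:2019} observe that $\tr(e^{-A}S_n)$ is convex for $S_n = I$, exhibit one $S_n$ for which it is not, and leave open the general condition on $S_n$. Their positive example is in fact the only one, up to scale.

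\begin{theorem} \label{Thm:lik}
Let $\mV = \Sym$ and $S_n \ge 0$. The loss $l(\Sigma;S_n)$ is convex in log if and only if $S_n$ is a multiple of $I$. If $S_n$ is not a multiple of $I$, then \eqref{eq:pen} fails to be convex in log for every $\eta \ge 0$ and every penalty for which $|\Pi(e^A)|$ is bounded by a polynomial in $\|A\|$.
\end{theorem}

In particular, for non-spherical $S_n$ no amount of tuning makes the objective function of \cite{Deng-Tsui:2013} convex in $A$.

\section{Examples: Structured targets} \label{Sec:Ex}
Consider first the AR(1) target $T_{ij} = \rho^{|i-j|}$, $|\rho| < 1$. Its condition number is at most $\{(1+|\rho|)/(1-|\rho|)\}^2$, the ratio of the extreme values of the spectral density, and tends to this value as $q \to \infty$ \citep[chapter 5]{Grenander-Szego:1958}. By Corollary \ref{Cor:target}, $\Pi_T$ is g-convex in all dimensions if and only if $|\rho| \le \tanh(c_*/4) \approx 0.787$.

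The equicorrelation target with correlation $0 \le \rho < 1$ has condition number $1 + q\rho/(1-\rho)$. Here $\Pi_T$ is g-convex if and only if $\rho \le (e^{c_*}-1)/(e^{c_*}-1+q)$, which is about $0.535$ when $q = 60$.

Finally, the Kronecker model corresponds to $\mV = \{A_1 \otimes I + I \otimes A_2\}$. Any $Y \in \mV$ is an orthogonal sum $cI + Y_1 \otimes I + I \otimes Y_2$ with $\tr Y_1 = \tr Y_2 = 0$. Its commutator with $B = B_1 \otimes I + I \otimes B_2$ is the orthogonal sum $[B_1,Y_1] \otimes I + I \otimes [B_2,Y_2]$. Hence $s(B)$ is the larger of the spreads of $B_1$ and $B_2$. For $T = T_1 \otimes T_2$, the penalty $\Pi_T$ is therefore g-convex on this model if and only if each factor has condition number at most $e^{c_*}$. The condition number of $T$ itself may then be as large as $e^{2c_*}$.

\section{Appendix: Proofs and technical lemmas}
We repeatedly use the identity
\begin{equation} \label{eq:cyc}
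\ip{B}{[K,Y]} = \ip{[B,Y]}{K},
\end{equation}
which holds for symmetric $B$, $Y$ and skew-symmetric $K$. The matrix units are denoted by $E_{ij}$.

\subsection*{\small \emph{Proof of Lemma \ref{Lem:acc}}}
The formulas are unaffected by an orthogonal change of basis, so take $A = \diag\{a_1,\ldots,a_q\}$ and $\lambda_i = e^{a_i}$. At $t = 0$,
\[ \dot\Sigma_{ik} = \sqrt{\lambda_i\lambda_k}\,X_{ik} \quad \mbox{and} \quad \ddot\Sigma_{ik} = \sqrt{\lambda_i\lambda_k}\sum_j X_{ij}X_{jk}. \]
Differentiating $\log\Sigma = \int_0^\infty\{(1+v)^{-1}I - R\}\,dv$, where $R = (\Sigma + vI)^{-1}$, gives
\[ \dot A = \int_0^\infty R\dot\Sigma R\,dv \quad \mbox{and} \quad \ddot A = \int_0^\infty (R\ddot\Sigma R - 2R\dot\Sigma R\dot\Sigma R)\,dv. \]
Let $\ell_{ij} = \int_0^\infty (\lambda_i+v)^{-1}(\lambda_j+v)^{-1}dv = 2r_{ij}/(\lambda_i - \lambda_j)$. Here and below, quotients are extended by continuity when their arguments coincide. Since $\lambda_i - \lambda_k = 2\sqrt{\lambda_i\lambda_k}\sinh r_{ik}$, we get $\dot A_{ik} = X_{ik}r_{ik}/\sinh r_{ik}$. Also, $\ddot A_{ik} = \sum_j \psi_{ijk}X_{ij}X_{jk}$ with
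\[ \psi_{ijk} = \sqrt{\lambda_i\lambda_k}\left\{\ell_{ik} + 2\lambda_j\frac{\ell_{ij} - \ell_{kj}}{\lambda_i - \lambda_k}\right\} = \frac{h(r_{ij}) - h(r_{kj})}{\sinh(r_{ij} - r_{kj})}. \]
The second equality uses $\lambda_j\ell_{ij} = h(r_{ij}) - r_{ij}$ and $r_{ij} - r_{kj} = r_{ik}$.

Next, $h(x) = \int_0^1 (1 - u^2\tanh^2x)^{-1}du$ and $\sinh(x-y) = (\tanh x - \tanh y)\cosh x\cosh y$. Subtracting the integrals for $h(x)$ and $h(y)$, and cancelling the factor $\tanh x - \tanh y$, we obtain
\begin{equation} \label{eq:factor}
\frac{h(x) - h(y)}{\sinh(x-y)} = (\tanh x + \tanh y)\int_0^1 p_u(x)p_u(y)\,du.
\end{equation}
On the other hand, since $p_u$ is even and $\tanh$ is odd,
\[ [K_u,Y_u]_{ik} = \sum_j (\tanh r_{ij} + \tanh r_{kj})\,p_u(r_{ij})p_u(r_{kj})X_{ij}X_{jk}. \]
This proves \eqref{eq:acc}. Letting $x, y \to r$ in \eqref{eq:factor} gives
\begin{equation} \label{eq:beta}
h'(r) = 2\beta(r)\tanh r, \quad \mbox{where} \quad \beta(r) = \int_0^1 p_u(r)^2du.
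\end{equation}
By \eqref{eq:cyc}, for any symmetric $B$,
\begin{equation} \label{eq:pair}
\ip{B}{\ddot A} = \int_0^1 \ip{[B,Y_u]}{K_u}\,du.
\end{equation}
For $B = A$ we have $[A,Y_u] = 2DY_u$, and so \eqref{eq:beta} gives the first identity in \eqref{eq:sq}. The second follows from $r^2/\sinh^2r + rh'(r) = h(r) \ge 1$. \qed

\subsection*{\small \emph{Two technical lemmas}}
The first lemma shows that the bending of a geodesic can only help an invariant convex function.

\begin{lemma} \label{Lem:inv}
If $G_1$ is smooth, convex and invariant on $\mV$, then $\ip{\nabla G_1(A)}{\ddot A} \ge 0$ for every geodesic \eqref{eq:geo}.
\end{lemma}
\begin{proof}
Let $P = \nabla G_1(A)$. For $W \in \mV$ and $Z = [A,W]$, the function $t \mapsto G_1(e^{tZ}Ae^{-tZ})$ is constant. Its first derivative at zero is $\ip{P}{[Z,A]} = -4\ip{DP}{DW}$. Taking $W = P$ shows that $P$ commutes with $A$, and hence that the operator $[P,\cdot\,]$ commutes with $D$. Its second derivative at zero is
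\[ \nabla^2G_1(A)([Z,A],[Z,A]) + \ip{P}{[Z,[Z,A]]} = 0. \]
The first term is non-negative and $[Z,\cdot\,]$ is skew-adjoint, so
\begin{equation} \label{eq:mono}
\ip{[P,Z]}{[A,Z]} \ge 0.
\end{equation}
Now let $\zeta(r) = \mathrm{sign}(r)\{(\tanh r)/r\}^{1/2}$ and $\xi(r) = \zeta(r)/(2r)$, with $\zeta(0) = \xi(0) = 0$. Since $\xi$ is even, $W = \xi(D)Y_u$ lies in $\mV$, and for this choice $Z = \zeta(D)Y_u$. As $r\zeta(r)^2 = \tanh r$, inequality \eqref{eq:mono} becomes
\[ 0 \le \ip{\zeta(D)[P,Y_u]}{2D\zeta(D)Y_u} = 2\ip{[P,Y_u]}{K_u}. \]
The result follows from \eqref{eq:pair}.
\end{proof}

The second lemma is what makes the constants sharp. For $0 < \theta \le 1$, define the even function
\begin{equation} \label{eq:w}
w_\theta(r) = \mu h(r) - \frac{\omega}{2\theta}(\theta^2 + \tanh^2r)\beta(r).
\end{equation}
By \eqref{eq:beta}, $w_\theta(r) \le \mu h(r) - \omega h'(r)/2$, with equality when $\tanh r = \theta$. Nevertheless, there is a single value of $\theta$ for which nothing is lost in the infimum.

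\begin{lemma} \label{Lem:scalar}
For any $\mu,\omega \ge 0$ there is a $\theta \in (0,1]$ such that $w_\theta(r) \ge m(\mu,\omega)$ for all $r \in \R$. If $\mu,\omega > 0$, it can be chosen so that also $w_\theta(0) > m(\mu,\omega)$.
\end{lemma}
\begin{proof}
Let $z = \tanh^2r \in [0,1)$. Expanding the integrals for $h$ and $\beta$ gives
\begin{equation} \label{eq:series}
h(r) = \sum_{n=0}^\infty\frac{z^n}{2n+1}, \qquad \beta(r) = (1-z)\sum_{n=0}^\infty\frac{n+1}{2n+3}z^n = \sum_{n=0}^\infty\frac{z^n}{(2n+1)(2n+3)}.
\end{equation}
In particular, $\beta \le 1/2$, and $h'(r)$ increases from $0$ to $1$ on $r \ge 0$. If $\omega = 0$, then $w_1 = \mu h \ge \mu = m(\mu,0)$. If $\mu = 0$, then $w_1 \ge -\omega/2 = m(0,\omega)$.

Suppose now that $\mu,\omega > 0$. The function $\mu h - \omega h'/2$ has derivative $-\omega/3$ at zero and tends to infinity as $r \to \infty$. It therefore attains its infimum $m(\mu,\omega)$ at some $r_0 > 0$. Choose $\theta = \tanh r_0$. Then $w_\theta$ lies below this function and touches it at $r_0$, and so $w_\theta(r_0) = m(\mu,\omega)$ and $w_\theta'(r_0) = 0$.

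Write $w_\theta(r) = \Omega(z)$, so that $\Omega'(\theta^2) = 0$. By \eqref{eq:series}, $\Omega'(z) = \sum_{n \ge 0} b_nz^n$ with
\[ b_n = \frac{n+1}{2n+3}\left\{\mu - \frac{\omega}{2\theta}\left(\frac{1}{2n+1} + \frac{\theta^2}{2n+5}\right)\right\}. \]
The term in braces increases strictly with $n$ and tends to $\mu > 0$. Hence there is an index $N$ such that $b_n < 0$ for $n < N$ and $b_n > 0$ for $n > N$. Each term of $z^{-N}\Omega'(z) = \sum b_nz^{n-N}$ with $n \ne N$ is then strictly increasing on $(0,1)$. Thus $\Omega'$ is negative on $(0,\theta^2)$ and positive on $(\theta^2,1)$, and $\theta^2$ is the unique minimizer of $\Omega$ on $[0,1)$.
\end{proof}

\subsection*{\small \emph{Proof of Theorem \ref{Thm:main}}}
(i) For $B \in \mV$ and any $\theta \in (0,1]$, it follows from \eqref{eq:pair} and the definition of the spread that
\begin{align}
|\ip{B}{\ddot A}| &\le s(B)\int_0^1\|Y_u\|\,\|K_u\|\,du \le \frac{s(B)}{2\theta}\int_0^1\left(\theta^2\|Y_u\|^2 + \|K_u\|^2\right)du \nonumber \\
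&= \frac{s(B)}{2\theta}\ip{X}{(\theta^2 + \tanh^2D)\beta(D)X}. \label{eq:lin}
\end{align}
Fix $\theta$ as in Lemma \ref{Lem:scalar}. Suppose first that $G$ and $G_0$ are smooth, and decompose
\[ \nabla G(A) = \mu A + \nabla G_1(A) + B, \]
where $G_1 = G_0 - \mu\|\cdot\|^2/2$ is convex and invariant, and $B = \nabla G(A) - \nabla G_0(A)$ has $s(B) \le \omega$. By \eqref{eq:sq}, Lemma \ref{Lem:inv} and \eqref{eq:lin},
\begin{align*}
\frac{d^2}{dt^2}G(A_t)\Big|_{t=0} &= \nabla^2G(A)(\dot A,\dot A) + \ip{\nabla G(A)}{\ddot A} \\
&\ge \mu\{\|\dot A\|^2 + \ip{A}{\ddot A}\} + \ip{B}{\ddot A} \ \ge\ \ip{X}{w_\theta(D)X}.
\end{align*}
Restarting the geodesic at time $t$, and writing $D_t = [A_t,\cdot\,]/2$, we get
\begin{equation} \label{eq:v}
\frac{d^2}{dt^2}G(A_t) \ge v(t) \equiv \ip{X_t}{w_\theta(D_t)X_t} \ge m(\mu,\omega)\|X\|^2.
\end{equation}
The function $v$ is continuous, and depends only on $\mu$, $\omega$ and the geodesic. Choose $V$ with $V'' = v$. Then
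\begin{equation} \label{eq:V}
G(A_t) - V(t) \ \mbox{ is convex in } t.
\end{equation}

In general, convolve $G$ and $G_0$ with a smooth radial probability density on $\mV$ supported in the ball of radius $\delta$. The resulting functions $G^\delta$ and $G_0^\delta$ are smooth, and remain convex after subtracting $\mu\|\cdot\|^2/2$. The function $G_0^\delta$ is invariant, since $\mH$ acts on $\mV$ by isometries. Condition \eqref{eq:omega} now holds everywhere, since $G - G_0$ is locally Lipschitz and $s$ is a seminorm. Hence \eqref{eq:V} holds for $G^\delta$, and letting $\delta \to 0$ shows that it holds for $G$. Together with the last inequality in \eqref{eq:v}, this proves (i).

(ii) Here $m(\mu,\omega) \ge 0$, and so $F$ is g-convex. Suppose $G$ is strictly convex but $F$ is not strictly g-convex. Then for some geodesic with $X \ne 0$, $G(A_t)$ is affine on an open interval $J$, which we may assume contains $0$. We show that $\|A_t\|$ is constant on $J$. This is a contradiction, since by \eqref{eq:sq} the second derivative of $\|A_t\|^2/2$ is at least $\|X\|^2$.

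If $\omega > 0$, then $\mu > 0$, and Lemma \ref{Lem:scalar} gives $w_\theta \ge 0$ and $w_\theta(0) > 0$. By \eqref{eq:V}, $v \le 0$ on $J$. Hence for $t \in J$, $X_t$ is orthogonal to the null space of $D_t$, which contains $A_t$. By \eqref{eq:acc}, $\ip{A_t}{\dot A_t} = \ip{A_t}{X_t} = 0$, as required.

If $\omega = 0$, then the gradient of $G^\delta - G_0^\delta$ commutes with every element of $\mV$. By \eqref{eq:cyc}, this function is constant along each curve $e^{tZ}Ce^{-tZ}$ with $C \in \mV$ and $Z$ a commutator of two elements of $\mV$. Letting $\delta \to 0$, we see that $G$ is invariant. Let $P$ be a subgradient of $G$ at $A = A_0$, and define
\[ G_2(C) = G(A) + \max_{H \in \mH}\ip{P}{HCH^\tran - A}, \qquad C \in \mV. \]
By invariance and strict convexity of $G$, we have $G_2 \le G$, with equality exactly on the orbit of $A$ under $\mH$. Also, $G_2$ is convex and invariant, and so $G_2(A_t)$ is convex by (i). On $J$, the function $G_2(A_t) - G(A_t)$ is thus convex, non-positive, and zero at an interior point. It is therefore identically zero. So $A_t$ stays in the orbit of $A$, and $\|A_t\|$ is constant on $J$.

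(iii) Membership in $\mC(\mu,\omega)$ follows by taking $G_0(A) = \mu\|A\|^2/2$. If $\omega = 0$, the second derivative along $e^{tX}$ is $\mu\|X\|^2 = m(\mu,0)\|X\|^2$. Suppose $\omega > 0$. The operator $Y \mapsto [B,[B,Y]]$ is self-adjoint on $\mV$ with quadratic form $\|[B,Y]\|^2$, and so its largest eigenvalue is $\omega^2$. Let $X$ be a corresponding unit eigenvector. For $r > 0$ let $A = (2r/\omega)B$, so that $D^2X = r^2X$. Since $h(r)$ and $rh'(r)$ are even, \eqref{eq:sq} gives
\[ \frac{d^2}{dt^2}G(A_t)\Big|_{t=0} = \mu\{\|\dot A\|^2 + \ip{A}{\ddot A}\} - \frac{\omega}{2r}\ip{A}{\ddot A} = \mu h(r) - \frac{\omega}{2}h'(r). \]
The infimum of the right side over $r > 0$ is $m(\mu,\omega)$. \qed

\subsection*{\small \emph{Proof of Theorem \ref{Thm:norm}}}
Sufficiency is the case $\mu = \omega = 0$ of Theorem \ref{Thm:main}. Conversely, suppose $F$ is g-convex, and hence continuous. For $A,B \in \mV$, let $M_c$ be the geodesic midpoint of $e^{cA}$ and $e^{cB}$. By homogeneity, $G(c^{-1}\log M_c) \le \{G(A) + G(B)\}/2$. As $c \downarrow 0$, $M_c = I + c(A+B)/2 + O(c^2)$. Thus $G$ is midpoint convex, and so convex.

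By Alexandrov's theorem \citep[section 6.4]{Evans-Gariepy:1992}, at almost every $A$ the convex function $G$ has an expansion
\[ G(A + C) = G(A) + \ip{P}{C} + Q(C)/2 + o(\|C\|^2), \]
where $P = \nabla G(A)$ and $Q$ is a quadratic form. Fix such an $A$. Comparing the terms of order $\varepsilon^2$ in $G\{(1+\varepsilon)(A + \varepsilon C)\} = (1+\varepsilon)G(A + \varepsilon C)$ gives $Q(C + A) = Q(C)$ for all $C$. By scaling, $Q(C + cA) = Q(C)$ for all real $c$. Convexity of $G(A_t)$ implies
\begin{equation} \label{eq:alex}
Q(\dot A) + \ip{P}{\ddot A} \ge 0 \quad \mbox{for every } X \in \mV.
\end{equation}
Replace $X$ by $X + cA$. Since $DA = 0$, this changes $\dot A$ to $\dot A + cA$ and $Y_u$ to $Y_u + cuA$, and leaves $K_u$ unchanged. By \eqref{eq:pair}, the left side of \eqref{eq:alex} changes by
\[ c\int_0^1 u\ip{[P,A]}{K_u}\,du = -2c\int_0^1 u\ip{P}{D\tanh(D)p_u(D)X}\,du. \]
As $c$ is arbitrary, the last integral vanishes. Take $X = P$. Since $r\tanh(r)p_u(r) > 0$ for $r \ne 0$ and $u > 0$, we conclude that $DP = 0$.

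Thus $[\nabla G(A),A] = 0$ for almost every $A$. Let $Z$ be a commutator of two elements of $\mV$. The maps $A \mapsto e^{tZ}Ae^{-tZ}$ preserve Lebesgue measure on $\mV$. So by Fubini's theorem and \eqref{eq:cyc}, for almost every $A$ the Lipschitz function $t \mapsto G(e^{tZ}Ae^{-tZ})$ has derivative zero almost everywhere, and is constant. By continuity this holds for every $A$, and hence $G$ is invariant. \qed

\subsection*{\small \emph{Counterexample to the reverse of Theorem \ref{Thm:main}}}
The idea of perturbing the squared distance by a bump placed far from its center is also used, for a different purpose, by \cite{Criscitiello-Boumal:2022}. Let $A_* = r(E_{11} - E_{22})$, with $r$ so large that $(r/\sinh r)^2 < \varepsilon/8$. By \eqref{eq:acc} and continuity, there is a neighborhood $U$ of $A_*$ such that $\dot A_{12}^2 \le \varepsilon\|X\|^2/8$ for all $A \in U$ and $X \in \Sym$. Let $\chi:\Sym \to [0,1]$ be smooth, with compact support in $U$, and equal to one near $A_*$. Define
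\[ G(A) = \tfrac12\|A\|^2 + N(A), \qquad N(A) = \delta^2\chi(A)\cos(2A_{12}/\delta). \]
As $\delta \to 0$, uniformly in $A$, we have $\nabla N(A) = O(\delta)$ and
\[ \nabla^2N(A)(C,C) = -4\chi(A)\cos(2A_{12}/\delta)\,C_{12}^2 + O(\delta)\|C\|^2. \]
Now $\|\dot A\| \le \|X\|$, and \eqref{eq:lin} with $\theta = 1$ gives $|\ip{\nabla N}{\ddot A}| \le s(\nabla N)\|X\|^2/2$. So by \eqref{eq:sq}, the second derivative of $G$ along any geodesic is at least $\{1 - \varepsilon/2 - O(\delta)\}\|X\|^2$. For small $\delta$, $F$ is therefore $(1-\varepsilon)$-g-convex and $s(\nabla N) \le \varepsilon$. However, the second derivative of $G$ at $A_*$ in the direction $E_{12} + E_{21}$ is $2 - 4 < 0$.

\subsection*{\small \emph{Proof of Theorem \ref{Thm:quad}}}
We first consider functions of the form \eqref{eq:quad}, with $q \ge 2$ and with $\mu$, $\nu$ and $B$ arbitrary. These are exactly the polynomials of degree at most two whose quadratic part is orthogonally invariant. Along a geodesic, $\tr A_t$ is affine in $t$, and $A_t^\circ$ is the logarithm of the geodesic determined by $A^\circ$ and $X^\circ$. Also, \eqref{eq:quad} is the sum of $\mu\|A^\circ\|^2/2 - \ip{B}{A^\circ}$, the term $\nu(\tr A)^2$, and an affine function of $\tr A$. So the stated conditions are sufficient by Theorem \ref{Thm:main}(ii).

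Conversely, if \eqref{eq:quad} is g-convex, then the geodesics $e^{tX}$ with $\tr X = 0$ and with $X = I$ show that $\mu,\nu \ge 0$. Suppose $s(B) > c_*\mu$. The eigenvector $X$ in the proof of Theorem \ref{Thm:main}(iii) is a commutator, and so has trace zero. Along the geodesics used there, \eqref{eq:quad} thus differs from $\mu\|A_t\|^2/2 - \ip{B}{A_t}$ by a constant. Its second derivative is then negative for some $r$, a contradiction.

It remains to show that for $q \ge 3$, g-convexity forces the quadratic part to be invariant. Write this part as $Q(A,A)$, with $Q$ a symmetric bilinear form. For orthonormal vectors $x,y$, take $A = xx^\tran - yy^\tran$ and $X = xy^\tran + yx^\tran$. By \eqref{eq:acc} and \eqref{eq:beta}, $\ddot A = h'(1)(xx^\tran - yy^\tran)$. Let $C$ be either $I$, or $zz^\tran$ for a unit vector $z$ orthogonal to $x$ and $y$. Since $C$ commutes with $A$ and $X$, the curve $A_t + cC$ is the logarithm of a geodesic for every real $c$. The second derivative of $G(A_t + cC)$ at zero is non-negative, and is affine in $c$ with slope $2Q(C,\ddot A)$. Hence
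\[ Q(C,xx^\tran) = Q(C,yy^\tran). \]

The matrices $xx^\tran - yy^\tran$, with $x,y$ orthonormal in a given subspace, span the symmetric matrices of trace zero on that subspace. It follows that $Q(I,xx^\tran)$ is the same for all unit vectors $x$, and that $Q(zz^\tran,xx^\tran)$ has a common value $\alpha(z)$ for all unit vectors $x \perp z$. By symmetry of $Q$, $\alpha(z) = \alpha(x)$ when $x \perp z$. For $q \ge 3$ any two unit vectors are orthogonal to a third, so $\alpha$ is constant. Then $Q(xx^\tran,xx^\tran) = Q(I,xx^\tran) - (q-1)\alpha$ is constant as well. By the spectral decomposition, $Q(A,A)$ is a fixed linear combination of $\tr(A^2)$ and $(\tr A)^2$ for all $A \in \Sym$. \qed

\subsection*{\small \emph{Proof of Corollary \ref{Cor:unique}}}
By Theorem \ref{Thm:main}, $L$ is $\tau$-g-convex with $\tau = \eta\,m(\mu,\omega) \ge \eta(\mu - \omega/c_*) > 0$. For $\|X\| = 1$ and $t \ge 1$ this gives
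\[ L(e^{tX}) \ge L(I) + t\{L(e^X) - L(I)\} + \tau t(t-1)/2. \]
Since $L$ is continuous, the right side tends to infinity uniformly in $X$, and so a minimizer exists. Let $\widehat\Sigma$ be any local minimizer, and let $\Sigma_t$ be the geodesic from $\widehat\Sigma$ to $\Sigma$. For small $t > 0$,
\[ L(\widehat\Sigma) \le L(\Sigma_t) \le (1-t)L(\widehat\Sigma) + tL(\Sigma) - \tau t(1-t)\,d^2(\Sigma,\widehat\Sigma)/2. \]
Subtracting $L(\widehat\Sigma)$, dividing by $t$ and letting $t \to 0$ gives the stated inequality, which implies uniqueness. \qed

\subsection*{\small \emph{Proof of Theorem \ref{Thm:lik}}}
If $S_n = cI$, then $l = \sum_j (ce^{-a_j} + a_j)$ is a symmetric convex function of the eigenvalues of $A$, and so is convex in $A$ \citep{Davis:1957}.

Conversely, suppose $L(e^A)$ is convex in $A$ for some $\eta \ge 0$ and some penalty of polynomial growth. As $c \to \infty$, the convex functions $A \mapsto e^{-c}L(e^{-A-cI})$ converge pointwise to $\tr(e^AS_n)$, which is therefore convex. If $S_n = \{s_{ij}\}$ is not a multiple of $I$, we may choose an orthonormal basis in which $s_{12} \ne 0$. Let $E = E_{12} + E_{21}$, and consider the convex function
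\[ \Psi(x,y) = \tr\{\exp(-xE_{22} + yE)\,S_n\}, \qquad x > 0. \]
Expand the exponential in powers of $y$ by Duhamel's formula. The coefficient of $y$ is $\{(1 - e^{-x})/x\}E$. The coefficient of $y^2$ is
\[ \int_0^1\!\!\int_0^t e^{-(1-t)xE_{22}}\,E\,e^{-(t-v)xE_{22}}\,E\,e^{-vxE_{22}}\,dv\,dt, \]
which has operator norm at most $1/2$. Hence, at $y = 0$,
\[ \Psi_{xx} = s_{22}e^{-x}, \qquad |\Psi_{yy}| \le \tr S_n, \qquad \Psi_{xy} = -2s_{12}\,\frac{1 - (1+x)e^{-x}}{x^2}. \]
As $x \to \infty$, $\Psi_{xx}\Psi_{yy} = O(e^{-x})$ whereas $\Psi_{xy}^2 \sim 4s_{12}^2/x^4$. So for large $x$ the Hessian of $\Psi$ has a negative determinant, which contradicts convexity. \qed

\end{document}
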